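# A sharp limit on spontaneous multiplexing of rhythms in mean-field, nearly additive STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-timing-dependent plasticity (STDP) has been proposed as a mechanism by which one neuron learns to relay several rhythms at once. Sherf and Shamir suggested that this happens when the homogeneous synaptic state is unstable in every rhythmic direction and stable in the winner-take-all direction. We determine how far this criterion holds in their mean-field model of a linear Poisson neuron. We assume a small weight-dependence exponent $\mu$, a depression ratio $\alpha$ in a fixed neighborhood of 1, single-synapse correlation terms of size $O(\mu)$, and Hebbian rhythms of which one grows fastest. Starting from a generic, sufficiently small perturbation of uniform weights, all rhythms are relayed if $|\ln\alpha|\le\mu\ln(1/\mu)-C\mu$. If $\ln\alpha\ge\mu\ln(1/\mu)+C\mu$, the fastest rhythm permanently silences all the others, even when the criterion is met. The criterion therefore fails for every fixed $\alpha>1$ in this neighborhood once $\mu$ is small. In the same regime, every non-empty subset of the rhythms is relayed from an open set of initial conditions. The constants are independent of the population size but are not explicit. The main tool is a proof that a learned rhythm persists although the weights that carry it keep drifting.

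**Key words:** STDP; multiplexing; synaptic competition; multistability; synaptic drift

## I. INTRODUCTION

Rhythms in different frequency bands are widely thought to carry different streams of information through the brain [1, 2]. A neuron that pools inputs of all preferred phases with equal weights averages each rhythm away. To relay a rhythm it needs a non-uniform profile of synaptic weights, and to multiplex it needs one such profile for each rhythm.

Luz and Shamir [3] showed that STDP can build the profile for a single rhythm. However, STDP also makes groups of correlated inputs compete [4–6]. Sherf and Shamir [7] examined this competition for two rhythmic populations. Linearizing around the homogeneous solution, they found that both rhythmic modes can be unstable while the winner-take-all mode is stable. They expected multiplexing to emerge in that case, noted that the argument is local, and supported it by simulations. Following [5], they identified $\alpha>1$ and small $\mu$ as the relevant regime. Their later work studied the drift of the weight profile in the whisker system [8, 9]. We know of no earlier proof of which rhythms survive the non-linear dynamics.

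Here we show that this dynamics contains a second form of competition, which the linearization does not detect. For $\alpha>1$ and small $\mu$, an unstructured population rests at weights of order $\alpha^{-1/\mu}$, where the learning rule depends very steeply on the weight. The first population to develop structure raises the post-synaptic rate. That rate multiplies the steep restoring force and flattens every other population.

The difficulty is to prove that this effect is permanent. The winning profile generally has no fixed point to approach, and the bounds on the weights might erode its rhythm as it drifts. We exclude this by a geometric argument that applies at every Hebbian phase lag. The same argument proves multiplexing when the rule is sufficiently balanced, and the two results locate the transition up to $O(\mu)$.

Sections II A and II B define the model, and Section II C recalls the eigenvalue criterion. Section II D states the theorems, which are proved in Sections II E to II G. Section III discusses their implications and limitations. The geometric argument is given in the Appendix.

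## II. RESULTS

### A. The input populations & the post-synaptic neuron

We use the model of [7], with $M\ge2$ populations of $N\ge3$ Poisson neurons each. Neuron $j$ of population $\eta$ fires at rate $D_\eta(1+\gamma\cos[\nu_\eta t-\phi_j])$, where $\phi_j=2\pi j/N$ and $0<\gamma\le1$. The frequencies $\nu_\eta>0$ are distinct. The intensities $D_\eta$ are independent, with mean $D$ and variance $\sigma^2D^2$. All inputs converge on a linear Poisson neuron with delay $d$, and the input with weight $w_{\eta,j}\in(0,1)$ contributes with the factor $w_{\eta,j}/N$.

We write $\langle\cdot\rangle$ for the average over $j$, set $e_j=e^{i\phi_j}$, and use the scalar product $X\cdot Y=\operatorname{Re}(X\bar Y)$ on $\mathbb C$. For $N\ge3$,

$$\langle e_j\rangle=0,\qquad \langle (X\cdot e_j)e_j\rangle=X/2. \tag{1}$$

The order parameters are

$$\bar w_\eta=\langle w_{\eta,j}\rangle,\qquad z_\eta=|z_\eta|e^{i\psi_\eta}=\langle w_{\eta,j}e_j\rangle .$$

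The mean output rate oscillates at frequency $\nu_\eta$ with amplitude $D\gamma|z_\eta|$. We also use the *spread* $o_\eta=\max_jw_{\eta,j}-\min_jw_{\eta,j}$. Note that $|z_\eta|\le\min(\bar w_\eta,o_\eta)$.

### B. The learning rule & its slow dynamics

A pair of spikes changes a weight by $\lambda[f_+(w)K_+(\Delta t)-f_-(w)K_-(\Delta t)]$. The kernels $K_\pm\ge0$ have unit integral, and

$$f_+(w)=(1-w)^\mu,\qquad f_-(w)=\alpha w^\mu,\qquad 0<\mu\le\tfrac12 .$$

The two functions agree at $w^\circ=(1+\alpha^{1/\mu})^{-1}$. Define

$$p=\min(w^\circ,1-w^\circ)=\frac1{1+e^{|\ln\alpha|/\mu}},\qquad g_+(w)=\Big(\frac{1-w}{1-w^\circ}\Big)^\mu,\qquad g_-(w)=\Big(\frac w{w^\circ}\Big)^\mu .$$

We measure time in units of $1/(\lambda D^2f_+(w^\circ))$. The slow-learning equations, Eqs. (13)–(15) of the preprint [7], then read

$$\dot w_{\eta,j}=g_+(w_{\eta,j})I^+_{\eta,j}-g_-(w_{\eta,j})I^-_{\eta,j},\qquad I^\pm_{\eta,j}=h_\eta+\varepsilon_\pm w_{\eta,j}+(c^\pm_\eta z_\eta)\cdot e_j, \tag{2}$$

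where

$$h_\eta=\sigma^2\bar w_\eta+\sum_{\xi=1}^M\bar w_\xi,\qquad \varepsilon_\pm=\frac{K_\pm(d)}{ND},\qquad c_\eta^\pm=\frac{\gamma^2(1+\sigma^2)}2\int K_\pm(\Delta)e^{-i\nu_\eta(\Delta-d)}d\Delta .$$

All our results concern Eq. (2). Put $H=M+\sigma^2$, so that $h_\eta\le H$. Since $|c_\eta^\pm z_\eta|\le h_\eta/2$,

$$h_\eta/2\le I^\pm_{\eta,j}\le 3h_\eta/2+\varepsilon_\pm w_{\eta,j}. \tag{3}$$

Also $w_{\eta,j}\le Nh_\eta$, so $I^+/I^-$ is bounded above and below. The flow therefore points inward near the faces of the open cube, and solutions remain in it for all time.

Let $c_\eta=c_\eta^+-c_\eta^-$ and $s_\eta=\operatorname{Re}c_\eta/2$. Throughout we assume

$$s_1>s_2\ge\dots\ge s_M>0,\qquad \varepsilon_\pm\le L\mu, \tag{4}$$

where $L$ is any fixed positive number. The first condition says that every rhythm is Hebbian and that one grows fastest. The second holds for large $ND$.

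For example, take the exponential kernels of [7], with $\tau_+=20$ ms, $\tau_-=50$ ms, $d=10$ ms, $\gamma=1$ and $\sigma=0.6$. Then $s_1\approx0.23$ at 11 Hz and $s_2\approx0.21$ at 14 Hz.

Unless stated otherwise, constants and $O(\cdot)$ terms depend only on $M,\sigma,L$ and the $c^\pm_\eta$. They do not depend on $N,D,\mu$ or $\alpha$.

### C. The homogeneous solution & the eigenvalue criterion

If all weights equal $u$, they remain equal and

$$\dot u=u\,[(H+\varepsilon_+)g_+(u)-(H+\varepsilon_-)g_-(u)].$$

The bracket is strictly decreasing, so $u$ converges to its unique zero $w^*$. Writing $\operatorname{logit}w=\ln\frac w{1-w}$, we have $|\operatorname{logit}w^*-\operatorname{logit}w^\circ|\le L/2$. Hence $g_\pm^*:=g_\pm(w^*)=1+O(\mu)$. Put

$$G=\frac{\mu g_+^*(H+\varepsilon_+)}{1-w^*},\qquad \Delta g=g^*_--g^*_+=g_+^*\frac{\varepsilon_+-\varepsilon_-}{H+\varepsilon_-}.$$

Linearizing Eq. (2) gives the growth rate $-G$ for the uniform mode, $-G+M\Delta g$ for the winner-take-all modes, and $-G+H\Delta g$ for the higher harmonics. The rhythmic mode of population $\eta$ has growth rate

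$$-G+H\Delta g+\tfrac12\operatorname{Re}(g_+^*c_\eta^+-g_-^*c_\eta^-)=s_\eta-G+O(\mu). \tag{5}$$

The criterion of [7] asks for positive rhythmic rates and a negative winner-take-all rate. If $\varepsilon_+\le2\mu$, then $H\Delta g\le2\mu g_+^*<G$, and every non-rhythmic mode is stable. Moreover, $G$ is within a constant factor of $\mu/(1-w^\circ)$. For small $\mu$, the rhythmic modes are therefore unstable whenever $\alpha\ge1$ or $p/\mu$ is large.

### D. Which rhythms are relayed

We call rhythm $\eta$ *relayed* if $|z_\eta(t)|\ge r_*$ for all sufficiently large $t$. We call it *silenced* if $o_\eta(t)$, and hence $z_\eta(t)$, tends to zero exponentially.

There are positive constants $r_*,\beta_0,C_0,C_1$ such that the following three theorems hold whenever $N\ge3$, Eq. (4) holds, and

$$\beta:=|\ln\alpha|+\mu\le\beta_0 .$$

**Theorem 1 (spontaneous multiplexing).** *Let $w_{\eta,j}(0)=w_0+\delta\hat w_{\eta,j}$, where $w_0\in(0,1)$ and $\langle\hat w_{\eta,j}e_j\rangle\ne0$ for each $\eta$. For all sufficiently small $\delta>0$:*

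*(a) If $\ln\alpha\ge\mu\ln(1/\mu)+C_0\mu$, rhythm 1 is relayed and every other rhythm is silenced.*

*(b) If $|\ln\alpha|\le\mu\ln(1/\mu)-C_0\mu$, every rhythm is relayed.*

*(c) If $\ln\alpha\le-\mu\ln(1/\mu)-C_0\mu$, every rhythm is silenced.*

The bound on $\delta$ may depend on all the parameters, on $w_0$ and on $\hat w$. If $\hat w$ is random with a density, the stated outcome has probability tending to one as $\delta\to0$.

When $\varepsilon_+\le2\mu$, the eigenvalue criterion is met throughout both (a) and (b). Part (a) is thus a family of counterexamples to its sufficiency. It includes every fixed $\alpha\in(1,e^{\beta_0})$ for small $\mu$, and applies to the kernels and frequencies of [7] quoted above.

For the next theorem, set $A=L+3$ and $a=e^{-A}/2$. We call a population *flat* if

$$|\operatorname{logit}\bar w_\eta-\operatorname{logit}w^\circ|\le A\qquad\text{and}\qquad o_\eta\le ap. \tag{6}$$

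All populations are flat near the homogeneous solution.

**Theorem 2 (dependence on history).** *Assume the inequality in Theorem 1(a).*

*(i) Suppose that initially all populations are flat, that $|z_\eta|\ge ap/12$ for one $\eta$, and that $o_\xi\le\mu^{C_1}p$ for all $\xi\ne\eta$. Then rhythm $\eta$ is relayed and all others are silenced.*

*(ii) Let $S$ be a non-empty set of populations. Suppose that initially $|z_\eta|\ge1/100$ for $\eta\in S$, and that the other populations are flat. Then the rhythms in $S$ are relayed and all others are silenced.*

Thus even the slowest rhythm wins if its lead is a sufficiently large power of $1/\mu$. Each of the $2^M-1$ outcomes in (ii) occurs on a non-empty open set. In particular, full multiplexing is sustainable in regime (a), although Theorem 1 shows that it does not arise spontaneously.

**Theorem 3 (perpetual drift).** *Let $\theta_\eta=\arg c_\eta\ne0$ and $N\ge2\pi/|\theta_\eta|$. Along every solution that relays rhythm $\eta$,*

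$$\liminf_{t\to\infty}\ \operatorname{sgn}(\theta_\eta)\,\psi_\eta(t)/t>0,$$

*where $\psi_\eta$ is chosen continuous in time.*

In the proofs we use the three regimes in the form

$$p\le e^{-C_0}\mu\ \text{ in (a) and (c)},\qquad p\ge e^{C_0}\mu/2\ \text{ in (b)}. \tag{7}$$

In (a) we have $p=w^\circ$, and in (c) we have $p=1-w^\circ$. We drop the index $\eta$ when discussing one population. Derivatives of maxima and norms are upper right derivatives.

### E. Dynamics of a flat population

Write $w_j=\bar w+2z\cdot e_j+v_j$, and let $\|v\|=\max_j|v_j|$ and $J=\max(|z|,\|v\|)$. Then $o\le6J$.

**Lemma 1.** *There is a constant $C_2\ge1$ such that the following holds while a population is flat, whatever the other populations do.*

*(i) Flatness can be lost only through $o$ exceeding $ap$.*

*(ii) $\dot o\le\big(C_2-\dfrac{\mu h}{C_2p}\big)o$.*

*(iii) $|\dot z-cz/2|\le\Lambda J$ and $\|\dot v\|\le\Lambda J$, where $\Lambda=C_2\mu(1+h/p)$.*

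*Proof.* By Eq. (6), both $\bar w/w^\circ$ and $(1-\bar w)/(1-w^\circ)$ lie in $[e^{-A},e^A]$. Consequently $|w_j-\bar w|\le\frac12\min(\bar w,1-\bar w)$, and

$$1-\mu\le g_\pm(w_j)/g_\pm(\bar w)\le1+\mu .$$

The $I_j^\pm$ are positive, and $h\le\langle I_j^\pm\rangle\le(1+L\mu)h$. At the upper end of the allowed range of $\bar w$,

$$\frac{g_-(\bar w)}{g_+(\bar w)}=e^{\mu A}>\frac{(1+\mu)(1+L\mu)}{1-\mu},$$

so $\dot{\bar w}<0$ there. Likewise $\dot{\bar w}>0$ at the lower end. This proves (i).

On the interval spanned by the weights, $g_\pm=1+O(\mu)$. The derivatives $-g_+'$ and $g_-'$ are within constant factors of $\mu/(1-w^\circ)$ and $\mu/w^\circ$, respectively. By Eq. (3) and $w_j\le2\bar w\le2h$, the $I^\pm$ are within constant factors of $h$.

Apply the mean value theorem to the right side of Eq. (2) between $\bar w$ and $w_j$, holding $h$ and $z$ fixed. This gives

$$\dot w_j=q(t)+(cz)\cdot e_j-k_j(w_j-\bar w)+O(\mu o),$$

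where $q$ is independent of $j$, and $k_j>0$ is within a constant factor of $\mu h/p$. Subtracting the equation of a smallest weight from that of a largest weight gives (ii). By Eq. (1), the term $(cz)\cdot e_j$ contributes $cz/2$ to $\dot z$ and nothing to $\dot v$, while $q$ contributes to neither. This gives (iii). ∎

Suppose that $\Lambda\le\Lambda_0\le s/4$. Then (iii) implies

$$\dot J\le(s+\Lambda_0)J,\qquad\text{and}\qquad \frac{d|z|}{dt}\ge(s-\Lambda_0)|z|\ \text{ if }\|v\|\le|z|. \tag{8}$$

Since $s-\Lambda_0>\Lambda_0$, the cone $\|v\|\le|z|$ is preserved while the population is flat.

### F. Dynamics of a structured population

**The balanced additive limit.** We compare a population with an auxiliary system $x\in[0,1]^N$, whose order parameter is $y=\langle x_je_j\rangle$:

$$\dot x_j=(cy)\cdot e_j+\text{reflection at 0 and 1}. \tag{9}$$

The reflection term is non-negative at $x_j=0$, non-positive at $x_j=1$, and zero in between. A Lipschitz vector field projected onto a convex polyhedron has a unique global, absolutely continuous solution of this kind [10]. For almost every $t$, $\dot x_j$ equals either $(cy)\cdot e_j$ or $0$. Therefore

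$$|\dot x_j|\le|c||y|,\qquad|\dot y|\le|c||y|,\qquad|y(t)|\ge e^{-|c|t}|y(0)|. \tag{10}$$

The next lemma, proved in the Appendix, is the central step. No arrangement of the weights can keep a weak non-zero rhythm from growing.

**Lemma 2.** *Let $\operatorname{Re}c>0$. There are $r_0\in(0,1/100]$ and $T<\infty$, depending only on $c$, with the following property. For every $N\ge3$, every solution of Eq. (9) with $0<|y(0)|\le r_0$ satisfies $|y(t)|=4|y(0)|$ at some time $t\le T$.*

Choose $r_0$ and $T$ to serve all $M$ populations, and set

$$\hat c=\max_\eta|c_\eta|,\qquad r_*=\tfrac12r_0e^{-\hat cT},\qquad R=\max\{4\hat cT+1,\ 12(2+e^A)/a\}.$$

The remaining constants are chosen in the following order: a small $\kappa\in(0,1)$, a small $\chi\in(0,1)$, and finally a large $C_0$ and a small $\beta_0$.

**Comparison with the STDP dynamics.** Eq. (2) can be written as

$$\dot w_j=(cz)\cdot e_j+(\varepsilon_+-\varepsilon_-)w_j+\Psi_j,\qquad\Psi_j=(g_+-1)I_j^++(1-g_-)I_j^- .$$

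The term $\Psi_j$ has the sign of $w^\circ-w_j$. It therefore points inward in the two boundary layers of width $\ell=\kappa p$. Define

$$E_j=(\varepsilon_+-\varepsilon_-)w_j+\Psi_j\mathbf 1\{\ell<w_j<1-\ell\},\qquad m=\langle|w_j-w^\circ|\rangle .$$

For $\ell<w<1-\ell$ we have the two bounds

$$|\ln g_\pm|\le\mu\ln(1/\ell)\le\beta(1+\ln(1/\kappa)),\qquad|\ln g_\pm|\le\mu|w-w^\circ|/\ell .$$

For small $\beta_0$, the first bound gives $|g_\pm-1|\le2|\ln g_\pm|$. Combining each bound with Eqs. (3) and (4) yields

$$\langle|E_j|\rangle\le C_\kappa\beta h,\qquad\langle|E_j|\rangle\le C_\kappa\frac\mu p\,(p+m), \tag{11}$$

where $C_\kappa$ may also depend on $\kappa$.

**Lemma 3.** *Let $x$ solve Eq. (9) with $x(t_0)=w(t_0)$, and let $\mathcal D=\langle|w_j-x_j|\rangle$. Then, for $t\ge t_0$,*

$$|z(t)-y(t)|\le\mathcal D(t)\le\ell+\int_{t_0}^t\big(\hat c\,\mathcal D+\langle|E_j|\rangle\big)dt' .$$

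*Proof.* If $w_j-x_j>\ell$, then $w_j>\ell$ and $x_j<1$. The part of $\Psi_j$ omitted from $E_j$ is then non-positive, and the reflection term of $x_j$ is non-negative. Hence $\dot w_j-\dot x_j\le\hat c|z-y|+|E_j|$. The case $x_j-w_j>\ell$ is symmetric. Integrate the resulting bound on the derivative of $(|w_j-x_j|-\ell)_+$, and average over $j$. ∎

**Lemma 4.** *(i) If $|z(t_0)|\ge r_0$, then $|z(t)|\ge r_*$ for all $t\ge t_0$, whatever the other populations do.*

*(ii) Suppose that $p+m\le R|z|$ at time $t_0$, and that $\langle|E_j|\rangle\le\chi(p+m)$ on $[t_0,t_1]$. Then, on this interval,*

$$|z(t)|\ge r_*\min\{1,\ 2^{(t-t_0)/T}|z(t_0)|\}.$$

*Proof.* (i) Start the comparison at any time at which $|z|=r_0$. By Lemma 3, Eq. (11) and Gronwall's inequality, during the next $T$ time units

$$\mathcal D\le(\kappa+C_\kappa\beta HT)e^{\hat cT}\le r_*,$$

provided $\kappa$ and then $\beta_0$ are small. By Eq. (10), $|z|\ge2r_*-r_*=r_*$ throughout this period. By Lemma 2, $|z|\ge3r_0$ at some time within it. Every excursion of $|z|$ below $r_0$ therefore lasts less than $T$, and $|z|\ge r_*$ during it.

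(ii) By (i) we may assume $r=|z(t_0)|<r_0$. Run the comparison from $t_0$ until $|y|$ first equals $4r$, or until $t_1$ if that comes first. This takes at most time $T$. By Eq. (10), during this period

$$p+m\le(R+4\hat cT)r+\mathcal D. \tag{12}$$

Since $\ell\le\kappa Rr$, Lemma 3 and Gronwall's inequality give

$$\mathcal D\le R(\kappa+2\chi T)e^{(\hat c+1)T}r\le\tfrac12e^{-\hat cT}r$$

for small $\kappa$ and $\chi$. Thus $|z|\ge\frac12e^{-\hat cT}r$ throughout. Unless $t_1$ intervenes, $|z|$ reaches $2r$ within the period. At that moment Eq. (12) gives $p+m\le2Rr=R|z|$, so the step can be repeated.

Number the steps $k=0,1,\dots$. During step $k$ we have $t-t_0\le(k+1)T$, and so

$$|z|\ge\tfrac12e^{-\hat cT}2^kr\ge r_*2^{(t-t_0)/T}r .$$

Once $2^kr\ge r_0$, part (i) applies. ∎

A flat population has $m\le|\bar w-w^\circ|+o\le(e^A+1)p$. By the choice of $R$,

$$\text{flatness and }|z|\ge ap/12\quad\Longrightarrow\quad p+m\le R|z|. \tag{13}$$

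### G. Competition between the populations

**Proof of Theorem 2.** Let $C_3=C_2(C_2+1)$. By Lemma 1(ii), a flat population satisfies $\dot o\le-o$ whenever $h\ge C_3p/\mu$. By Eq. (7), $r_*\ge C_3p/\mu$ for large $C_0$.

For (ii), Lemma 4(i) gives $|z_\eta|\ge r_*$ at all times for $\eta\in S$. Every other population $\xi$ then has $h_\xi\ge\bar w_\eta\ge r_*$. Its spread decays exponentially, and it remains flat by Lemma 1(i).

For (i), consider the time interval on which all populations $\xi\ne\eta$ remain flat. Since $w^\circ=p$, on this interval

$$h_\eta\le(1+\sigma^2)(p+m_\eta)+Me^Ap .$$

For small $\beta_0$, the first bound in Eq. (11) gives $\langle|E_j|\rangle\le\chi(p+m_\eta)$. By Eq. (13) and Lemma 4(ii),

$$h_\xi(t)\ge|z_\eta(t)|\ge r_*\min\{1,\ 2^{t/T}ap/12\}. \tag{14}$$

Hence $\dot o_\xi\le-o_\xi$ after the time $\tau=T\log_2[12C_3/(ar_*\mu)]$. Before that time, $o_\xi$ grows by a factor of at most $e^{C_2\tau}$. For a suitable $C_1$, this factor is at most $\frac a2\mu^{-C_1}$.

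The spread $o_\xi$ therefore never exceeds $ap/2$. By Lemma 1(i), the other populations remain flat forever, and they are silenced. Eq. (14) then holds for all time, so rhythm $\eta$ is relayed. ∎

**Proof of Theorem 1.** Let $u(t)\to w^*$ be the uniform solution with $u(0)=w_0$.

In case (c), Eq. (7) shows that $G$ is at least a constant times $e^{C_0}$. For large $C_0$, all growth rates in Section II C are negative. The homogeneous solution is then exponentially stable, and its open basin contains the uniform state $w_0$. This proves (c).

For (a) and (b), linearize Eq. (2) along $u(t)$. For some real function $k(t)$, each population obeys

$$\dot v=k(t)v,\qquad\dot z=\big[k(t)+\tfrac12\big(g_+(u)c^+-g_-(u)c^-\big)\big]z .$$

The real part of the additional term tends to $s+O(\mu)>0$. Since $z(0)\ne0$, the linearized ratio $\|v\|/|z|$ tends to zero.

Fix a time $T_0$ at which this ratio is below $1/2$ in every population and $|\operatorname{logit}u-\operatorname{logit}w^\circ|<A$. Solutions depend smoothly on the initial data. For small $\delta$, all populations of the true solution are therefore flat at $T_0$, lie in the cone $\|v\|\le|z|$, and have $|z|$ of exact order $\delta$. Here the implied constants may depend on everything except $\delta$.

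*Case (b).* By Eq. (7), $\Lambda\le C_2(\mu+2He^{-C_0})\le s_M/4$ for any flat population. By Eq. (8), $|z|$ grows exponentially in each population until it equals $ap/12$. The population stays flat until then, because $o\le6|z|\le ap/2$. For large $C_0$, the second bound in Eq. (11) gives $\langle|E_j|\rangle\le\chi(p+m)$ at all times. Eq. (13) and Lemma 4(ii) now show that the rhythm is relayed.

*Case (a).* While all populations are flat, $h\le He^Ap$. For small $\beta_0$ we then have

$$\Lambda\le\Lambda_0:=\tfrac14\min(s_M,s_1-s_2).$$

By Eq. (8), $|z_1|$ grows at rate at least $s_1-\Lambda_0$, whereas $J_\xi$ grows at rate at most $s_2+\Lambda_0$ for $\xi\ge2$. Until $|z_1|$ reaches $ap/12$, population 1 stays flat as in case (b), and

$$o_\xi\le6J_\xi\le\text{const}\cdot\delta^{\,1-(s_2+\Lambda_0)/(s_1-\Lambda_0)} .$$

The exponent is positive. For small $\delta$, all populations therefore stay flat until $|z_1|=ap/12$, and at that time $o_\xi\le\mu^{C_1}p$ for $\xi\ge2$. Theorem 2(i) completes the proof. ∎

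**Proof of Theorem 3.** Along a path that avoids the origin, define, with a continuous argument,

$$U(y)=\operatorname{Re}(\bar c\log y)=\operatorname{Re}c\,\ln|y|+\operatorname{Im}c\,\arg y. \tag{15}$$

For Eq. (9),

$$\dot U=\frac{(cy)\cdot\dot y}{|y|^2}=\frac{\langle\dot x_j^2\rangle}{|y|^2}.$$

Let $x'$ be a cyclic shift of $x$ with order parameter $y'=e^{i\theta'}y$, where $|\theta'-\theta|\le\pi/N\le|\theta|/2$. Because the reflection points inward,

$$\langle\dot x_j^2\rangle^{1/2}\ge\langle\dot x_j(x_j'-x_j)\rangle\ge(cy)\cdot(y'-y)\ge k_0|y|^2,\qquad k_0=|c|\big(\cos\tfrac\theta2-\cos\theta\big)>0 .$$

Hence $\dot U\ge k_0^2|y|^2$. Starting from $|y|\ge r_*$, Eq. (10) shows that $U(y)$ gains at least $k_0^2r_*^2e^{-2\hat c}$ in one time unit.

Over that time unit, Lemma 3 gives $|z-y|\le(\kappa+C_\kappa\beta H)e^{\hat c}$, while $|y|\ge r_*e^{-\hat c}$. For small $\kappa$ and $\beta_0$, $U(z)$ therefore gains at least half as much. This applies to every sufficiently late unit interval. Since $r_*\le|z|\le1$, the linear growth of $U(z)$ must come from the term $\operatorname{Im}c\,\psi$. ∎

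## III. SUMMARY & DISCUSSION

We asked when the instability of several rhythmic modes leads to the transmission of several rhythms. Under the assumptions of Section II D, spontaneous multiplexing occupies the window

$$|\ln\alpha|<\mu\ln(1/\mu)+O(\mu),$$

which closes as the rule becomes additive. Its lower edge is an ordinary loss of linear instability. At its upper edge the rhythmic growth rates remain $s_\eta+O(\mu)$, and the winner-take-all mode can remain stable. Crossing this edge nevertheless reduces the number of relayed rhythms from $M$ to one.

The outcome depends on whether a rhythm can grow once another has been learned. This is the invasion test used in ecology [11]. Selection of a dominant input component is also familiar in STDP [4–6, 12]. Here, however, the selection is not forced by any incompatibility between the rhythms, since Theorem 2(ii) shows that they can all coexist. The model thus predicts a dependence on the order in which rhythms are learned. By Theorem 3, the neuron retains this history while its active weight profiles rotate indefinitely. That theorem also proves, in our parameter range, the persistent remodeling reported in [3, 7]. It does not assert convergence to a limit cycle.

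Our constants come from a compactness argument, so we claim no theorem at the particular values $\mu=0.01$ and $\alpha=1.1$ used in [7]. For orientation, these values give $\ln\alpha\approx0.095$ and $\mu\ln(1/\mu)\approx0.046$. The damping of a flat population is then about $\mu h/w^\circ\approx140h$, against a growth rate of about $0.2$.

The simulations in [7] used a conductance-based neuron and a finite learning rate, so our results do not contradict them. Their two growth rates differ by only about 8%, and it is plausible that learning noise let both rhythms start together. We have not analyzed such noise, exact ties $s_1=s_2$, or the two transition strips of width $O(\mu)$.

Finally, some upper bound on $\alpha$ is necessary in Theorem 1(a). Suppose that $\alpha\ge4$, $\mu$ is small, and $|z|\ge r_*$ for all large times. By Eq. (3), every weight above $0.9^{1/\mu}$ then decreases at a rate bounded away from zero, which contradicts $|z|\ge r_*$. The largest admissible $\alpha$ remains to be determined.

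## IV. APPENDIX

We prove Lemma 2. If it fails, there are solutions $x^{(k)}$ of Eq. (9), of arbitrary sizes $N_k\ge3$, with $0<r_k=|y_k(0)|\to0$ and $|y_k|<4r_k$ on $[0,k]$.

**The rescaled limit.** By Eq. (10) and the Arzelà–Ascoli theorem, a subsequence of $y_k/r_k$ converges locally uniformly to a Lipschitz function $\zeta$ with

$$|\zeta(0)|=1,\qquad e^{-|c|t}\le|\zeta(t)|\le4 .$$

Put $Z(t)=c\int_0^t\zeta$.

For each synapse, let $n_j=e_j$ if $x_j(0)\ge1/2$, and $n_j=-e_j$ otherwise. Let $r_kb_j$ be its initial distance from the nearer bound. Along a further subsequence, the empirical distribution $Q_k$ of the pairs $(n_j,b_j)$ converges weakly to a probability measure $Q$ on the compact space $S^1\times[0,\infty]$. By Eq. (1),

$$\int(X\cdot n)\,n\,dQ=X/2\qquad(X\in\mathbb C). \tag{16}$$

On a bounded time interval and for large $k$, no synapse reaches its farther bound. We can thus use the one-sided reflection formula [13]: the accumulated reflection equals the largest amount by which the unreflected path has passed the bound. In the limit, the rescaled accumulated reflection is

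$$P_t(n,b)=\Big(\max_{t'\le t}Z(t')\cdot n-b\Big)_+ .$$

This is continuous in $(n,b)$, vanishes at $b=\infty$, and is Lipschitz in the path $Z$. Passing to the limit gives

$$\zeta(t)=\zeta(0)+\int\big(Z(t)\cdot n-P_t\big)\,n\,dQ. \tag{17}$$

**The bounds cannot block any direction.** We claim that for every unit vector $e$,

$$\int_{b<\infty}(e\cdot n)_+\,dQ\le\frac38. \tag{18}$$

Indeed, $y_k(0)=\langle(\frac12-r_kb_j)n_j\rangle$, and the coefficients lie in $[0,\frac12]$. For fixed $B<\infty$ and large $k$,

$$r_k\ge e\cdot y_k(0)\ge\big(\tfrac12-r_kB\big)\int_{b<B}(e\cdot n)_+dQ_k-\tfrac12\int(e\cdot n)_-dQ_k .$$

Let $k\to\infty$, using that $\{b<B\}$ is open, and then let $B\to\infty$. The left side of Eq. (18) is then at most $\int(e\cdot n)_-dQ$, and hence at most $\frac12\int|e\cdot n|\,dQ$. By Eq. (16) and the Cauchy–Schwarz inequality, this is at most $1/(2\sqrt2)<3/8$.

**The path $Z$ converges.** Suppose that $|Z(t)|=\max_{t'\le t}|Z(t')|>0$, and let $e=Z(t)/|Z(t)|$. Then $0\le P_t\le|Z(t)|\mathbf 1\{b<\infty\}$. Eqs. (16)–(18) give

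$$5\ge e\cdot(\zeta(t)-\zeta(0))\ge\big(\tfrac12-\tfrac38\big)|Z(t)| .$$

Thus $|Z|\le40$ at all times.

The function $\Pi(t)=\int P_t\,dQ$ is Lipschitz, non-decreasing, and at most 40. By Eq. (17), almost everywhere,

$$|\dot\zeta-c\zeta/2|\le\dot\Pi,\qquad\text{so}\qquad\frac{d|\zeta|}{dt}\ge\tfrac12\operatorname{Re}c\,|\zeta|-\dot\Pi. \tag{19}$$

Integration shows that $\int_0^\infty|\zeta|<\infty$. Hence $Z$ has a limit $Z_\infty$. Since $\zeta$ is Lipschitz, also $\zeta\to0$. Define

$$Y=Z-Z_\infty,\qquad\varrho(t)=\sup_{t'\ge t}|Y(t')|,\qquad S_t(n)=\max_{t'\le t}Y(t')\cdot n .$$

Then $\varrho\to0$, and $\varrho>0$ because $\dot Y=c\zeta\ne0$. Also $S_t$ increases to a limit $S_\infty\ge0$.

**The path $Y$ lies in a half-plane.** Suppose that $S_\infty(n)>0$ for every $n$. The increasing open sets $\{S_t>0\}$ then cover the circle, so $\min_nS_{t_0}(n)>0$ for some $t_0$. Once $\varrho$ falls below this minimum, $S_t$ stops changing, and so do $P_t$ and $\Pi$. Eq. (19) then gives $\dot\zeta=c\zeta/2$, which contradicts $0\ne\zeta\to0$.

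Thus $S_\infty(n_0)=0$ for some $n_0$, and $Y(t)\cdot n_0\le0$ for all $t$.

**The order parameter points along $Y$.** Subtracting the limit $t\to\infty$ from Eq. (17) gives

$$\zeta(t)=\int\big(Y(t)\cdot n+q_t\big)\,n\,dQ,\qquad q_t=P_\infty-P_t\in[0,S_\infty-S_t],$$

with $q_t=0$ at $b=\infty$. If $Y\cdot n\ge0$ or $b=\infty$, then

$$(Y\cdot n)(Y\cdot n+q_t)\ge(Y\cdot n)^2 .$$

Otherwise $Y\cdot n\le\min(S_t,0)$. In that case $Y\cdot n+q_t\le W_t:=S_\infty-(S_t)_+$, and the same product is at least $-|Y|W_t$.

We have $0\le W_t\le\varrho(t)$. For each $n$, $W_t(n)$ eventually vanishes, because either $S_\infty(n)=0$ or this positive supremum is attained at a finite time. By dominated convergence,

$$\omega(t):=\frac1{\varrho(t)}\int W_t\,dQ\to0 .$$

Now apply Eq. (16), and Eq. (18) with $e=-Y/|Y|$. Whenever $Y\ne0$, we obtain

$$\zeta\cdot Y\ge\tfrac12|Y|^2-\int_{b<\infty}(Y\cdot n)_-^2\,dQ-\omega\varrho|Y|\ge\tfrac18|Y|^2-\omega\varrho|Y|. \tag{20}$$

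**The contradiction.** Let $B_0=2\exp(\pi|\operatorname{Im}c|/\operatorname{Re}c)$. The supremum defining $\varrho$ is attained, so there are arbitrarily late times $t_1$ with $|Y(t_1)|=\varrho(t_1)$. Choose one after which $\omega\le1/(16B_0)$.

For $t\ge t_1$, as long as $|Y(t)|\ge|Y(t_1)|/B_0$, Eq. (20) gives $\zeta\cdot Y\ge|Y|^2/16$. The function $U$ of Eq. (15) then satisfies

$$\frac d{dt}U(Y)=|c|^2\,\frac{\zeta\cdot Y}{|Y|^2}\ge\frac{|c|^2}{16}.$$

Since $Y$ stays in a half-plane, its argument changes by at most $\pi$. Therefore

$$\operatorname{Re}c\,\ln\frac{|Y(t)|}{|Y(t_1)|}\ge\frac{|c|^2}{16}(t-t_1)-\pi|\operatorname{Im}c| .$$

In particular $|Y(t)|\ge2|Y(t_1)|/B_0$, so the threshold $|Y(t_1)|/B_0$ is never reached. The last inequality thus holds for all $t\ge t_1$ and forces $|Y|\to\infty$. This contradicts $Y\to0$, and Lemma 2 follows. ∎
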